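# The 2-Catalog Segmentation Problem with Small Catalogs: Greedy Is Optimal under the Randomized Parameterized Inapproximability Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the 2-Catalog Segmentation problem of Kleinberg, Papadimitriou and Raghavan. Given subsets $S_1,\dots,S_m$ of $n$ items, it asks for two catalogs $A_1,A_2$ of $k$ items each that maximize $\sum_j\max\{|S_j\cap A_1|,|S_j\cap A_2|\}$. A greedy algorithm has ratio $\frac12$. Xu, Ye and Zhang asked for which $k$ this can be improved, and improved it for $k\ge n/3$. We address the question for small catalogs.

We show that the optimal value can be estimated within some constant ratio above $\frac12$ in randomized time $f(k)(nm)^{O(1)}$ if and only if the randomized Parameterized Inapproximability Hypothesis (PIH) is false. In that case it can be estimated within every ratio below 1. Under randomized PIH, it follows that $\frac12$ is the best polynomial-time ratio for every efficiently computable, nondecreasing catalog size $k(n)\le n^{1-\Omega(1)}$ that tends to infinity, however slowly.

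Our reduction increases the parameter only linearly. Hence beating $\frac12$ in time $f(k)(nm)^{o(k)}$ would give a corresponding improvement over exhaustive search for all binary constraint systems with a constant gap. The main tool is a tensor construction of set systems which expand almost losslessly when a given constraint system is far from satisfiable. It also shows that, under randomized PIH, Minimum $k$-Union has no constant-factor fixed-parameter approximation.

## 1 Introduction

An instance of the $r$-Catalog Segmentation problem ($r$-Catalog) consists of a set $I$ of $n$ items, subsets $S_1,\dots,S_m\subseteq I$ describing the interests of $m$ customers, and an integer $1\le k\le n$. The goal is to choose catalogs $A_1,\dots,A_r\subseteq I$, each of size $k$, that maximize

$$\sum_{j=1}^m\ \max_{1\le t\le r}|S_j\cap A_t| .$$

We write OPT for the maximum. The problem comes from the work of Kleinberg, Papadimitriou and Raghavan [14] on data mining. Our main interest is in $r=2$.

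Equivalently, one may partition the customers into $r$ segments and send each segment its $k$ most popular items. In the disjoint version, the catalogs are not allowed to overlap.

### 1.1 Previous results

Sending the $k$ most popular items to every customer gives ratio $1/r$, and improving on this for $r=2$ was left open in [14]. Dodis, Guruswami and Khanna [6] obtained 0.56 for $k=n/2$. Xu, Ye and Zhang [19] asked for the range of $k$ in which $\frac12$ can be beaten. Using a semidefinite relaxation, they beat it for $k\ge n/3$ and reached 0.67 at $k=n/2$. At the other end of the range, exhaustive search over at most $n^{2k}$ pairs of catalogs solves the problem in polynomial time for bounded $k$.

As for hardness, [19] quotes an unpublished manuscript of Asodi and Safra [2] for the NP-hardness of ratio $\frac12+\epsilon$. Feige [8] excluded an approximation scheme under an assumption on random 3SAT. Saket [18] excluded one unless NP has randomized subexponential algorithms. None of these statements rules out running time $f(k)(nm)^{O(1)}$, which is called *fixed-parameter* or *FPT* time, and none applies to slowly growing $k$. We know of no earlier inapproximability result for this parameter.

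The basic hypothesis on FPT approximation is due to Lokshtanov, Ramanujan, Saurabh and Zehavi [16]. A *binary constraint system* $\Gamma$ has variables over an alphabet $\Sigma$ and $K$ constraints, possibly repeated, each on two variables. Let $\mathrm{val}(\Gamma)$ be the largest fraction of the constraints that one assignment satisfies. The problem $\mathrm{Gap}_\eta$ is to distinguish $\mathrm{val}(\Gamma)=1$ from $\mathrm{val}(\Gamma)\le1-\eta$.

**Randomized PIH.** For some $\eta>0$, no bounded-error randomized algorithm solves $\mathrm{Gap}_\eta$ in time $f(K)|\Sigma|^{O(1)}$.

Throughout the paper, $f$ denotes a computable function that may change from one occurrence to the next.

Guruswami, Lin, Ren, Sun and Wu [10] derived PIH from the Exponential Time Hypothesis (ETH). Under Gap-ETH, Chalermsook et al. [4] proved FPT inapproximability of Densest $k$-Subgraph, and Manurangsi [17] proved tight time bounds for Max $k$-Coverage. ETH and Gap-ETH are reported in [15] to have been refuted, and we use neither. The closest result to ours is that of Karthik, Lee and Manurangsi [13], who showed that the FPT inapproximability of Max $k$-Coverage is equivalent to PIH.

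### 1.2 Our results and techniques

Our main result is an unconditional reduction.

**Theorem 1** *Fix $r\ge2$ and $\epsilon,\eta\in(0,1)$. There are a constant $C$ and a randomized algorithm that transforms a binary constraint system $\Gamma$, in time $f(K)|\Sigma|^{C}$, into an instance of $r$-Catalog with $k\le CK$ and a number $V>0$. With probability at least 0.99:*

*(a) if $\mathrm{val}(\Gamma)=1$, then some $r$ disjoint catalogs have value at least $(1-\epsilon)rV$;*

*(b) if $\mathrm{val}(\Gamma)\le1-\eta$, then $\mathrm{OPT}\le(1+\epsilon)V$.*

An *$\alpha$-estimator* is a randomized algorithm whose output lies in $[\alpha\,\mathrm{OPT},\mathrm{OPT}]$ with probability at least $2/3$. Every $\alpha$-approximation algorithm gives one. For estimators, the hypothesis is necessary as well as sufficient.

**Theorem 2** *For every fixed $r\ge2$, the following are equivalent.*

*(i) $r$-Catalog has an FPT $\alpha$-estimator for some constant $\alpha>1/r$.*

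*(ii) $r$-Catalog has an FPT $\alpha$-estimator for every constant $\alpha<1$.*

*(iii) Randomized PIH is false.*

Thus the FPT estimation threshold of 2-Catalog is either $\frac12$ or 1. For the question of [19], we obtain the following.

**Corollary 3** *Fix $\epsilon,\delta>0$.*

*(a) Let $k(n)\le n^{1-\delta}$ be nondecreasing, unbounded and computable in time polynomial in $n$. Under randomized PIH, no randomized polynomial-time algorithm has ratio $\frac12+\epsilon$ on the instances of 2-Catalog with $k=k(n)$.*

*(b) If 2-Catalog has a $(\frac12+\epsilon)$-approximation in time $f(k)(nm)^{o(k)}$, then for every $\eta>0$ the problem $\mathrm{Gap}_\eta$ can be solved in randomized time $f(K)|\Sigma|^{o(K)}$.*

These results rest on a theorem about unions of sets. If each item $i$ has a set $F(i)$ of *features*, we write $F(A)=\bigcup_{i\in A}F(i)$.

**Theorem 4** *Fix an integer $w\ge3$ and $\epsilon,\eta\in(0,1)$. There are a constant $C$ and a randomized algorithm that transforms $\Gamma$, in time $f(K)|\Sigma|^C$, into integers $k$ and $D$ with $w\le k\le CK$, and a collection of items with $D$ features each. With probability at least 0.99:*

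*(a) if $\mathrm{val}(\Gamma)=1$, then there is a set $A$ of $k$ items such that every feature in $F(A)$ belongs to exactly $w$ of them, so that $|F(A)|=kD/w$;*

*(b) if $\mathrm{val}(\Gamma)\le1-\eta$, then every set $A$ of at most $k$ items has $|F(A)|\ge(|A|-\epsilon k)D$.*

Minimum $k$-Union [5] asks for $k$ sets of a given family whose union is smallest. Since $w$ is arbitrary, Theorem 4 shows that it has no constant-factor FPT approximation under randomized PIH.

We now describe the difficulty. A reduction usually creates $k$ classes of items, and an intended solution takes one item from each class. In coverage problems the objective rewards this behavior. Our objective rewards similar items, so a solution would rather take many nearly equal items from one class. We need two properties at once. Any $k$ items of one class must have almost disjoint features, while the intended items from different classes must share all of theirs.

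We take the classes to be the slabs of a $w$-dimensional grid. An item is the restriction of a polynomial to a slab, and its features are its restrictions to the cells of that slab. The items that come from one polynomial share every feature $w$ times.

Within a slab, restriction to a random cell nearly preserves the dimension of every small subspace. This is a tensor form of the subspace designs of Guruswami and Kopparty [9]. It does not by itself preserve the *cardinality* of a set: at constant rate, list-recovery bounds for linear codes, such as [3], lose a power of the set size. We therefore keep only a sparse random set of items. Such a set is subspace-evasive, as in Guruswami and Wang [11]. Our key lemma shows that on an evasive set the loss of cardinality exceeds the loss of dimension by only a squared logarithm of the evasiveness parameter. This keeps the rate constant, which is what makes the reduction run in FPT time. A second-moment argument shows that an intended solution survives the sampling.

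The constraint system is attached to the items through labels. The labels combine the weak-agreement games of Feige [7] and Manurangsi [17] with the encoding idea of Karthik, Laekhanukit and Manurangsi [12]. The implication from (iii) to (ii) in Theorem 2 adapts the approach of [13].

### 1.3 Organization of the paper

Section 2 constructs the set system, and Section 3 analyzes it and proves Theorem 4. Section 4 introduces the customers and derives the other results. Section 5 lists some open questions. The key lemma and the converse part of Theorem 2 are proved in the two appendices.

## 2 Randomized reduction

Fix $w,\epsilon,\eta$ as in Theorem 4. We may take $\epsilon$ and $\eta$ to be rational. Define the constants

$$c=\Big\lceil\frac{4w}{\epsilon}\Big\rceil,\quad \gamma=\frac{\epsilon}{wc^2},\quad T=\Big\lceil\frac{8}{\eta\gamma}\Big\rceil,\quad L=\Big\lceil\frac8\gamma\Big\rceil,\quad \delta=\frac{\gamma}{8TL^2}.$$

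Choose a constant integer $H$ so large that, with $\rho=2w/H$ and $M=40wH$,

$$8\rho\log_2^2(8M)\le\epsilon/4. \tag{1}$$

Let $X$ be the set of variables that occur in $\Gamma$, so that $|X|\le2K$. Put

$$N=HK,\qquad k=wN,\qquad D=N^{w-1}.$$

A *cell* is a point $\mathbf a\in[N]^w$. For $j\in[w]$ and $a\in[N]$, the *slab* $(j,a)$ of direction $j$ is the set of cells with $a_j=a$. There are $k$ slabs, each containing $D$ cells, and each cell lies in $w$ slabs.

Let $\mathbf a_{-i}$ be $\mathbf a$ with its $i$th coordinate deleted. For $\mathbf b\in[N]^{w-1}$, the *line* $(i,\mathbf b)$ of direction $i$ is the set of cells with $\mathbf a_{-i}=\mathbf b$. For each $j\ne i$, this line lies in exactly one slab of direction $j$.

The labels use two auxiliary objects. The first is a list $R_1,\dots,R_N$ of sets of at most $T$ constraints such that

$$\text{every set of at least }\eta K\text{ constraints is disjoint from }R_a\text{ for at most }\gamma N/4\text{ indices }a. \tag{2}$$

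If each $R_a$ consists of $T$ independent uniform samples, then (2) fails with probability at most $2^K2^N(1-\eta)^{T\gamma N/4}\le4^Ne^{-2N}<1$. So such a list exists, and exhaustive search finds one in time $f(K)$. Let $X_a$ be the set of variables of $R_a$.

The second is a Reed–Solomon encoding $\mathrm{Enc}:\Sigma\to\Omega^{[N]^{w-1}}$ of length $D$ and dimension $\lceil\delta D\rceil$. Here $\Omega$ is a prime field, which can be chosen of size at most $4D|\Sigma|^{1/(\delta D)}$. Distinct codewords agree in at most a $\delta$ fraction of the positions.

**Labels:** A label of the slab $u=(j,a)$ is a pair $(\sigma,g)$. The map $\sigma:X_a\to\Sigma$ must satisfy all constraints in $R_a$. The map $g$ assigns an arbitrary vector in $\Omega^X$ to each line contained in $u$. The *view* of this label at a cell $\mathbf a\in u$ is an array indexed by the pairs $(i,x)$ with $i\in[w]$ and $x\in X_{a_i}$. Its $(i,x)$ entry is

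$$\begin{cases}\mathrm{Enc}(\sigma(x))_{\mathbf a_{-i}} & \text{if } i=j,\\ g(i,\mathbf a_{-i})_x & \text{if } i\ne j.\end{cases}$$

The index set of the view depends only on the cell. A slab contains $(w-1)N^{w-2}$ lines, so its set $\Lambda_u$ of labels satisfies

$$|\Lambda_u|\le|\Sigma|^{2T}\,|\Omega|^{2KwN^{w-2}}\le f(K)\,|\Sigma|^{2T+2w/\delta}. \tag{3}$$

**Lemma 5** *(a) If $\mathrm{val}(\Gamma)=1$, the slabs can be labeled so that, at every cell, the $w$ slabs through it have the same view.*

*(b) Suppose that $\mathrm{val}(\Gamma)\le1-\eta$, and give one label each to some of the slabs. Let $i\ne j$. Then for at most a $\gamma$ fraction of the cells $\mathbf a$, the slabs $(i,a_i)$ and $(j,a_j)$ are both labeled and have the same view at $\mathbf a$.*

**Proof:** (a) Let $\sigma^*$ satisfy $\Gamma$. Use the restrictions of $\sigma^*$, and set $g(i,\mathbf b)_x=\mathrm{Enc}(\sigma^*(x))_{\mathbf b}$.

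(b) For each $x\in X$, define a word $G_x\in\Omega^{[N]^{w-1}}$ by $G_x(\mathbf b)=g(i,\mathbf b)_x$. Here $g$ comes from the slab of direction $j$ that contains the line $(i,\mathbf b)$. If that slab is unlabeled, choose the symbol arbitrarily.

Let $\mathcal L_x$ be the set of values in $\Sigma$ whose encodings agree with $G_x$ in at least a $\gamma/4$ fraction of the positions. Then $|\mathcal L_x|<L$, since otherwise $L$ of the agreement sets would have a union of density at least $L\gamma/4-\binom L2\delta>1$. For each position $\mathbf b$, define an assignment $\tau_{\mathbf b}:X\to\Sigma$ as follows. Let $\tau_{\mathbf b}(x)$ be the first member of $\mathcal L_x$ whose encoding agrees with $G_x$ at $\mathbf b$, or an arbitrary value if there is none.

For a uniform cell $\mathbf a$, the parts $a=a_i$ and $\mathbf b=\mathbf a_{-i}$ are independent. Let $\sigma_a$ be the assignment in the label of $(i,a)$. If both slabs are labeled and their views are equal, then

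$$\mathrm{Enc}(\sigma_a(x))_{\mathbf b}=G_x(\mathbf b)\quad\text{for all }x\in X_a. \tag{4}$$

We bound the probability of (4) in three cases.

*Case 1.* Some $x\in X_a$ has $\sigma_a(x)\notin\mathcal L_x$. For each such $a$, (4) has probability less than $\gamma/4$ over $\mathbf b$.

*Case 2.* For some $x\in X_a$, two members of $\mathcal L_x$ have encodings that agree at $\mathbf b$. This has probability at most $2T\binom L2\delta\le\gamma/8$.

*Case 3.* Neither of the above holds. Then (4) implies that $\tau_{\mathbf b}=\sigma_a$ on $X_a$. Hence $R_a$ contains none of the at least $\eta K$ constraints violated by $\tau_{\mathbf b}$. For each $\mathbf b$, this has probability at most $\gamma/4$ over $a$, by (2).

The three bounds add up to less than $\gamma$. □

We next introduce the polynomials. Put $s=2k$ and $d=Ks$, so that $s\le d\le Ns$. Let $\lambda$ be the least power of 2 that is at least $(Ns)^{d^w}$ and at least every $|\Lambda_u|$. Choose a prime $q$ between $\lambda^{4k/d^w}$ and $2\lambda^{4k/d^w}$, and set $z=q^{d^w/k}$. Then

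$$q>Ns,\qquad \lambda^4\le z\le\lambda^5,\qquad q^k\le\lambda^{1/2},\qquad \lambda\ge100k^3. \tag{5}$$

For the third inequality, note that $q^k=z^{k^2/d^w}$ and $d^w\ge8k^3$.

For $a\in[N]$, let $J_a=\{(a-1)s,\dots,as-1\}\subset\mathbb F_q$. The *box* of a cell $\mathbf a$ is $J_{a_1}\times\dots\times J_{a_w}$. Let $\mathcal P$ be the space of polynomials in $w$ variables over $\mathbb F_q$ with degree less than $d$ in each variable.

For $P\in\mathcal P$ and a slab $u$, the *table* $P|_u$ lists the values of $P$ on the boxes of all cells of $u$. The tables of $u$ form a vector space $Y_u$ of dimension $sd^{w-1}=d^w/K$. Therefore

$$|\mathcal P|=z^k,\qquad |Y_u|=z^{wH}\le\lambda^{5wH}. \tag{6}$$

For $y\in Y_u$ and $\mathbf a\in u$, we write $y|_{\mathbf a}$ for the restriction of $y$ to the box of $\mathbf a$.

**Randomized Sampling:** Treat all pairs $(u,y)$ with $y\in Y_u$ independently. A pair receives at most one label, and each label in $\Lambda_u$ is chosen with probability exactly $\lambda^{-2}$. The pairs that receive a label are the *items*. An item $(u,y)$ with label $\ell$ has the $D$ features

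$$\big(\mathbf a,\ y|_{\mathbf a},\ \text{the view of }\ell\text{ at }\mathbf a\big),\qquad \mathbf a\in u .$$

A pair becomes an item with probability at most $1/\lambda$, and distinct items of one slab have distinct tables. By (3) and (6), the construction takes time $f(K)|\Sigma|^C$ for a constant $C$. The parameter is $k=wHK$.

## 3 Analysis of the reduction

We first show that an intended solution survives the sampling.

**Lemma 6** *Fix a label $\ell_u\in\Lambda_u$ for every slab $u$. With probability at least 0.99, there is a $P\in\mathcal P$ such that $(u,P|_u)$ is an item with label $\ell_u$ for every $u$.*

**Proof:** Let $Z$ be the number of such polynomials, and let $p=\lambda^{-2}$. Then $\mathrm E[Z]=(pz)^k$.

Consider a set $U$ of slabs. It contains $h\ge|U|/w$ slabs of some one direction. By interpolation, restriction to these $h$ slabs is a linear map on $\mathcal P$ of rank

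$$\min\{hs,d\}\,d^{w-1}\ge\frac hN\,d^w\ge\frac{|U|}{k}\,d^w .$$

So two independent uniform polynomials have equal tables on all of $U$ with probability at most $z^{-|U|}$.

If two polynomials have equal tables on exactly the slabs in $U$, then both are counted by $Z$ with probability $p^{2k-|U|}$. It follows that

$$\frac{\mathrm E[Z^2]}{\mathrm E[Z]^2}\le\sum_U(pz)^{-|U|}=\Big(1+\frac1{pz}\Big)^k\le(1+\lambda^{-2})^k .$$

Hence $\Pr[Z>0]\ge\mathrm E[Z]^2/\mathrm E[Z^2]\ge1-k/\lambda^2\ge0.99$. □

The next three lemmas show that the items of one slab have almost disjoint features. Call a finite set $S$ of vectors *$M$-evasive* if every subset $S'\subseteq S$ whose affine span has dimension $t\ge1$ satisfies $|S'|\le Mt$.

**Lemma 7** *With probability at least 0.99, for every slab and every set of at most $k$ items of that slab, the tables of these items form an $M$-evasive set.*

**Proof:** Fix a slab $u$ and integers $t\ge1$ and $h$ with $Mt<h\le k$. A set of $h$ tables of affine dimension $t$ is determined by $t+1$ of its members and the affine coordinates of the others. By (5) and (6), the number of such sets is at most

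$$|Y_u|^{2t}q^{th}\le\lambda^{10wHt}\lambda^{h/2}\le\lambda^{3h/4}.$$

All $h$ tables become items with probability at most $\lambda^{-h}$. So the probability of a violation with these values of $u,t,h$ is at most $\lambda^{-h/4}\le1/\lambda$. There are at most $k^3$ triples $(u,t,h)$, and $k^3/\lambda\le0.01$. □

The first step of the next proof is the determinant argument of [9], with additive shifts.

**Lemma 8** *Let $W\subseteq Y_u$ be a linear subspace of dimension $t\le k$. For a uniform cell $\mathbf a\in u$,*

$$\mathrm E\big[\dim\{y\in W:\ y|_{\mathbf a}=0\}\big]\le\rho t .$$

**Proof:** First let $W$ be a space of univariate polynomials of degree less than $d$, of dimension $1\le t\le k$. Let $t_a$ be the dimension of the subspace vanishing on $J_a$. We claim that

$$\frac1N\sum_{a\in[N]}t_a\le\frac{2t}{H}. \tag{7}$$

Take a basis $P_1,\dots,P_t$ of monic polynomials with distinct degrees $d_1,\dots,d_t$, and let

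$$Q(x)=\det\big(P_i(x+j)\big)_{1\le i\le t,\ 0\le j<t}.$$

Column operations replace $P_i(x+j)$ by the $j$th finite difference of $P_i$. Hence the coefficient of $x^{\sum_i d_i-\binom t2}$ in $Q$ is

$$\det\big(d_i(d_i-1)\cdots(d_i-j+1)\big)_{i,j}=\prod_{i<i'}(d_{i'}-d_i).$$

This is nonzero because $d<q$. Thus $Q$ is a nonzero polynomial of degree at most $td$.

A change of basis multiplies $Q$ by a nonzero constant. For a given $a$, choose a basis in which $t_a$ members vanish on $J_a$. The corresponding rows vanish at each of the first $s-t+1>s/2$ points of $J_a$. Each of these points is therefore a root of $Q$ of multiplicity at least $t_a$. Counting roots gives $\sum_at_a\le2td/s=2tK$, which is (7).

Next, (7) also holds when $W$ is a space of tuples of such polynomials. Let $W_j$ be the space of $j$th components of those tuples in $W$ whose first $j-1$ components are zero. Then $\dim W=\sum_j\dim W_j$. Apply the same decomposition to the subspace of $W$ that vanishes on $J_a$. Its $j$th piece lies in the subspace of $W_j$ that vanishes on $J_a$. So it suffices to sum (7) over the spaces $W_j$.

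Finally, let $W\subseteq Y_u$. Choose the $w-1$ free coordinates of $\mathbf a$ one at a time, and restrict the tables after each choice. At each stage, a restricted table is a tuple of polynomials of degree less than $d$ in the next variable, indexed by the remaining values of the other variables. The current image of $W$ has dimension at most $t$, so its dimension drops by at most $2t/H$ in expectation. The total expected drop is at most $2(w-1)t/H\le\rho t$. □

The key lemma passes from dimension to cardinality. Its proof is in Appendix 1.

**Lemma 9** *Let $\rho>0$ and $M\ge2$. Let $\pi$ be a random linear map on a vector space, and suppose that $\mathrm E[\dim(W\cap\ker\pi)]\le\rho\dim W$ for every subspace $W$ of dimension at most $k$. Then every $M$-evasive set $S$ of at most $k$ vectors satisfies*

$$\mathrm E[\,|\pi(S)|\,]\ge\big(1-8\rho\log_2^2(8M)\big)|S| .$$

In our construction $\rho M=80w^2$ for every choice of $H$. A loss proportional to $\rho M$ would therefore be useless, whereas the loss in Lemma 9 tends to zero as $H$ grows.

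**Proof of Theorem 4:** For (a), apply Lemma 6 to the labels of Lemma 5(a). The resulting $k$ items have exactly one feature at each cell, and this feature is shared by the $w$ slabs through the cell.

For (b), assume the conclusion of Lemma 7, and let $|A|\le k$. Let $A_u$ be the set of items of $A$ in the slab $u$, and let $F_u=F(A_u)$. Then

$$|F(A)|\ge\sum_u|F_u|-\sum_{\{u,v\}}|F_u\cap F_v|, \tag{8}$$

where the last sum is over unordered pairs of distinct slabs.

Apply Lemma 9 to the tables of $A_u$, with $\pi$ the restriction to a uniform cell of $u$. By Lemma 8 and (1), we have $|F_u|\ge(1-\epsilon/4)|A_u|D$. Therefore

$$\sum_u|F_u|\ge|A|D-\frac\epsilon4kD. \tag{9}$$

Call a slab $u$ *heavy* if $|A_u|>c$, and *light* otherwise. There are at most $k/c$ heavy slabs. Two distinct slabs share at most $D/N$ cells, so $|F_u\cap F_v|\le|A_v|D/N$. The pairs that contain a heavy slab thus contribute at most

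$$\frac kc\cdot\frac{kD}{N}=\frac wc\,kD\le\frac\epsilon4kD \tag{10}$$

to the last sum in (8).

For every light slab $u$ with $A_u\ne\emptyset$, independently pick a uniform item of $A_u$ and give its label to $u$. Consider two light slabs $u,v$ and a cell $\mathbf a$. Each feature of $F_u\cap F_v$ at $\mathbf a$ comes from a pair of items whose labels have the same view at $\mathbf a$. Distinct features at $\mathbf a$ come from distinct pairs, and each pair is picked with probability at least $1/c^2$. By Lemma 5(b), the pairs of light slabs contribute at most

$$c^2\binom w2\gamma N^w\le\frac{c^2w\gamma}{2}\,kD=\frac\epsilon2kD. \tag{11}$$

Substituting (9), (10) and (11) into (8) proves (b). □

## 4 Using the set system to define the customers

A customer will be a sparse random set of features, and will want every item that has one of these features.

**Proof of Theorem 1:** Let $\theta_0=\lceil4r/\epsilon^2\rceil$. Apply Theorem 4 with $w=\lceil r\theta_0/\epsilon\rceil$ and with error parameter $\epsilon_0=\epsilon/(2r^2)$. Take $r$ disjoint copies of the resulting items and features.

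Since $kD\ge w\ge2\theta_0$, there is a power $p$ of $\frac12$ such that $\theta=pkD$ lies in $[\theta_0,2\theta_0)$. Identify the features with distinct elements of the smallest field $\mathbb K$ of characteristic 2 that is large enough and has at least $1/p$ elements. Fix $B\subseteq\mathbb K$ with $|B|=p|\mathbb K|$.

For each $(\alpha,\beta)\in\mathbb K^2$, create a customer with the feature set

$$Z=\{\phi:\ \alpha\phi+\beta\in B\}.$$

This customer wants the set $S_Z=\{i:\ F(i)\cap Z\ne\emptyset\}$ of items. For a uniform customer, the events $\phi\in Z$ have probability $p$ and are pairwise independent. Add $k$ items that nobody wants, so that $n\ge k$. Put $V=\theta m$, where $m=|\mathbb K|^2$.

(a) Let $A_t$ be the set given by Theorem 4(a) in the $t$th copy. These $r$ disjoint catalogs have $rkD/w$ features in total. Put $\mu=r\theta/w$, so that $\mu\le2\epsilon$. By inclusion–exclusion, $Z$ contains one of these features with probability at least $\mu-\mu^2/2$. In that event, one catalog contains at least $w$ items of $S_Z$. The value is therefore at least

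$$mw\mu(1-\mu/2)\ge(1-\epsilon)rV.$$

(b) Let $A_1,\dots,A_r$ be any catalogs, with the $k$ added items removed. Theorem 4(b), applied in each copy, gives

$$|A_t|D-|F(A_t)|\le r\epsilon_0kD.$$

Let $\nu_t(\phi)$ be the number of items of $A_t$ that have the feature $\phi$. Then $|S_Z\cap A_t|\le U_t+U'_t$, where

$$U_t=|Z\cap F(A_t)|,\qquad U'_t=\sum_{\phi\in Z\cap F(A_t)}(\nu_t(\phi)-1).$$

The mean and the variance of $U_t$ are both at most $\theta$. The variable $U'_t$ is nonnegative and has mean $p(|A_t|D-|F(A_t)|)\le r\epsilon_0\theta$. Hence

$$\begin{aligned}\mathrm E\big[\max_t|S_Z\cap A_t|\big]&\le\theta+\Big(\sum_t\mathrm{Var}[U_t]\Big)^{1/2}+\sum_t\mathrm E[U'_t]\\&\le\theta+\sqrt{r\theta}+r^2\epsilon_0\theta\ \le\ (1+\epsilon)\theta .\end{aligned}$$

Multiplying by $m$ gives (b). □

**Proof of Theorem 2:** Clearly (ii) implies (i). Assume (i), and choose $\epsilon>0$ with $\alpha r(1-\epsilon)>1+\epsilon$. For any $\eta>0$, apply Theorem 1, take the median of a constant number of runs of the estimator, and accept if it exceeds $(1+\epsilon)V$. This solves $\mathrm{Gap}_\eta$ with bounded error in time $f(K)|\Sigma|^{O(1)}$, so (iii) holds. Appendix 2 shows that (iii) implies (ii). □

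**Proof of Corollary 3:** Part (b) follows from the same test, since $k\le CK$ and the instance has size at most $f(K)|\Sigma|^C$.

For (a), we may assume that $\epsilon\le\frac12$ and that $\epsilon,\delta$ are rational. Suppose that the algorithm exists. Consider an arbitrary instance with $n_0$ items and catalog size $k_0$. Let $n_1$ be the least integer with $k(n_1)\ge k_0\lceil2/\epsilon\rceil$; it is a computable function of $k_0$. Put

$$n=\max\{n_1,\lceil n_0^{1/\delta}\rceil\},\qquad h=\lfloor k(n)/k_0\rfloor .$$

Then $h\ge2/\epsilon$ and $hn_0\le n$. Replace each item by $h$ copies, add unwanted items until there are $n$ items, and use catalog size $k(n)$.

For any fixed segment of customers, the best $hk_0$ new items have exactly $h$ times the value of the best $k_0$ old items. Increasing the size to $k(n)<(h+1)k_0$ increases this value by a factor of at most $(h+1)/h$. So the new optimum lies between $h\,\mathrm{OPT}$ and $(h+1)\,\mathrm{OPT}$.

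Run the algorithm on the new instance and divide the value by $h+1$. This is an FPT estimator with ratio at least $(\frac12+\epsilon)\frac h{h+1}\ge\frac12+\frac\epsilon2$. By Theorem 2, randomized PIH is false. □

## 5 Final remarks

The catalogs in Theorem 1(a) are disjoint, so the reduction applies equally to the disjoint version. Since $r$ is arbitrary, randomized PIH also excludes every constant-factor approximation in time $f(k,r)(nm)^{O(1)}$ when $r$ is part of the input.

We leave three questions open. First, the reduction uses randomness only in the sampling step, and an explicit construction satisfying Lemmas 6 and 7 would make it deterministic. Second, the converse in Theorem 2 estimates the optimal value but does not find the catalogs. Third, Corollary 3(a) does not cover sizes $k=n^{1-o(1)}$, where its padding argument no longer applies.

## References

[1] N. Alon, R. Yuster, and U. Zwick. Color-coding. *Journal of the ACM*, 42, 1995.

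[2] V. Asodi and S. Safra. On the complexity of the catalog-segmentation problem. Unpublished manuscript, 2001, as cited in [19].

[3] J. Brakensiek, Y. Chen, M. Dhar, and Z. Zhang. Combinatorial bounds for list recovery via discrete Brascamp–Lieb inequalities. Preprint, 2025.

[4] P. Chalermsook, M. Cygan, G. Kortsarz, B. Laekhanukit, P. Manurangsi, D. Nanongkai, and L. Trevisan. From Gap-ETH to FPT-inapproximability: Clique, dominating set, and more. In *Proceedings of FOCS*, 2017.

[5] E. Chlamtáč, M. Dinitz, and Y. Makarychev. Minimizing the union: Tight approximations for small set bipartite vertex expansion. In *Proceedings of SODA*, 2017.

[6] Y. Dodis, V. Guruswami, and S. Khanna. The 2-catalog segmentation problem. In *Proceedings of SODA*, 1999.

[7] U. Feige. A threshold of $\ln n$ for approximating set cover. *Journal of the ACM*, 45, 1998.

[8] U. Feige. Relations between average case complexity and approximation complexity. In *Proceedings of STOC*, 2002.

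[9] V. Guruswami and S. Kopparty. Explicit subspace designs. *Combinatorica*, 36, 2016.

[10] V. Guruswami, B. Lin, X. Ren, Y. Sun, and K. Wu. Parameterized inapproximability hypothesis under exponential time hypothesis. In *Proceedings of STOC*, 2024. See also arXiv:2404.08870.

[11] V. Guruswami and C. Wang. Linear-algebraic list decoding for variants of Reed–Solomon codes. *IEEE Transactions on Information Theory*, 59, 2013.

[12] Karthik C. S., B. Laekhanukit, and P. Manurangsi. On the parameterized complexity of approximating dominating set. *Journal of the ACM*, 66, 2019.

[13] Karthik C. S., E. Lee, and P. Manurangsi. On equivalence of parameterized inapproximability of $k$-median, $k$-max-coverage, and 2-CSP. In *Proceedings of IPEC*, 2024.

[14] J. Kleinberg, C. Papadimitriou, and P. Raghavan. Segmentation problems. *Journal of the ACM*, 51:263–280, 2004. Preliminary version in STOC 1998.

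[15] B. Laekhanukit. Subspace recovery and polynomial inapproximability of parameterized $k$-Clique. arXiv:2612.22155, 2026.

[16] D. Lokshtanov, M. S. Ramanujan, S. Saurabh, and M. Zehavi. Parameterized complexity and approximability of directed odd cycle transversal. In *Proceedings of SODA*, 2020.

[17] P. Manurangsi. Tight running time lower bounds for strong inapproximability of maximum $k$-coverage, unique set cover and related problems (via $t$-wise agreement testing theorem). In *Proceedings of SODA*, 2020.

[18] R. Saket. Quasi-random PCP and hardness of 2-catalog segmentation. In *Proceedings of FSTTCS*, 2010.

[19] D. Xu, Y. Ye, and J. Zhang. Approximate the 2-catalog segmentation problem using semidefinite programming relaxations. Manuscript, May 2002.

## 6 Appendix 1. The proof of Lemma 9

Put $\beta=8\rho\ln(4M)$. We first show that a small part of the set can always be split off at little cost.

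**Claim.** *Every $S'\subseteq S$ with $|S'|\ge2$ has a nonempty subset $B$ such that*

$$|B|\le\min\{|S'|/2,\ 4M\}\qquad\text{and}\qquad\Pr[\pi(B)\cap\pi(S'\setminus B)\ne\emptyset]\le\beta .$$

Suppose that this fails for some $S'$. Then $\beta<1$. Let $W$ be the span of the differences of elements of $S'$, and let $t=\dim W$. We have $1\le t\le k$ and $|S'|\le Mt$. Put

$$h=\Big\lceil\frac{2\ln(4M)}{\beta}\Big\rceil\le\frac{3\ln(4M)}{\beta}=\frac{3}{8\rho}.$$

Take independent copies $\pi_1,\dots,\pi_h$ of $\pi$. Start from the empty graph on $S'$, and in round $j$ join every two elements that have the same image under $\pi_j$. Call a component *small* if its size is at most $\min\{|S'|/2,4M\}$, and *large* otherwise.

Condition on the earlier rounds. By assumption, each small component is joined to another component in the next round with probability greater than $\beta$. A small component formed by merging contains at least two of the previous small components. Hence the number of small components falls by at least half the number of those that take part in a merger.

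In expectation, each round therefore multiplies the number of small components by at most $1-\beta/2$. After $h$ rounds, its expectation is at most

$$|S'|(1-\beta/2)^h\le\frac{|S'|}{4M}\le\frac t4 .$$

The number of large components is at most $\max\{1,|S'|/(4M)\}\le1+t/4$. So the final number $\kappa$ of components satisfies $\mathrm E[\kappa-1]\le t/2$.

The space $W$ is spanned by the differences along the edges of the graph, together with $\kappa-1$ differences that connect the components. The differences along the edges of round $j$ lie in $W\cap\ker\pi_j$. Thus

$$t\le\kappa-1+\sum_{j=1}^h\dim(W\cap\ker\pi_j).$$

Taking expectations gives $t\le t/2+h\rho t\le7t/8$. This contradiction proves the claim.

Now define $\mathrm{loss}(S')=|S'|-\mathrm E[\,|\pi(S')|\,]$. For the set $B$ of the claim, the intersection $\pi(B)\cap\pi(S'\setminus B)$ has at most $|B|$ elements, and it is nonempty with probability at most $\beta$. Hence

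$$\mathrm{loss}(S')\le\mathrm{loss}(B)+\mathrm{loss}(S'\setminus B)+\beta|B| .$$

Start from $S$ and split recursively until only singletons remain. These have loss zero. At each split, charge $\beta$ to every element of $B$.

After its first charge, an element lies in a set of size at most $4M$. Every later charge at least halves the size of its set. So each element is charged at most $1+\log_2(4M)=\log_2(8M)$ times, and

$$\mathrm{loss}(S)\le\beta\log_2(8M)\,|S|\le8\rho\log_2^2(8M)\,|S| .$$

This proves the lemma. □

## 7 Appendix 2. Estimating the optimum when randomized PIH fails

Assume that $\mathrm{Gap}_\eta$ has a randomized FPT algorithm for every $\eta>0$. Fix $r$ and a rational $0<\epsilon<1/5$. We construct an FPT $(1-5\epsilon)$-estimator. As in [13], we first reduce the number of customers and then write down constraint systems. Hidden constants depend on $r$ and $\epsilon$, and we assume that $n\ge2$.

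**Merging the customers.** Let $G$ be the value of the greedy solution, so that $G\le\mathrm{OPT}\le rG$. We may assume that $G>0$. Let $p$ be a power of $\frac12$ between $\epsilon/(2rG)$ and $\epsilon/(rG)$. To form a *merged customer*, select each original customer independently with probability $p$, and take the union of the selected sets.

Fix a solution of value $v$. The profit from a merged customer is at most the sum of the profits from the selected customers. Equality holds if exactly one selected customer meets the catalogs. At most $rG$ customers meet the catalogs, and $(1-p)^{rG}\ge1-\epsilon$. So the expected profit from a merged customer lies in $[(1-\epsilon)pv,\ pv]$.

This profit always lies in $[0,k]$, and there are at most $n^{rk}$ solutions. Take $m'=O(k^3\log n)$ independent merged customers. Since $\epsilon pG\ge\epsilon^2/(2r)$, Hoeffding's inequality shows that, with probability at least 0.9, every solution has average profit within $\epsilon pG$ of its expectation. The optimum $\mathrm{OPT}'$ of the merged instance then satisfies

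$$\Big|\frac{\mathrm{OPT}'}{pm'}-\mathrm{OPT}\Big|\le2\epsilon\,\mathrm{OPT}. \tag{12}$$

**Forming constraint systems.** Divide the merged customers into $b=O(k^4)$ groups, each of size at most $\lceil(\log_2n)/k\rceil$.

As in color-coding [1], choose independent uniform colorings $\chi_1,\dots,\chi_r:I\to[k]$. Fix an optimal solution $A_1,\dots,A_r$ of the merged instance. With probability at least $e^{-rk}$, each $\chi_t$ is injective on $A_t$. We repeat the rest of the construction for $O(e^{rk})$ choices of the colorings, so that this happens at least once with probability at least 0.9.

There are two kinds of variables.

- For each *slot* $\ell=(t,c)\in[r]\times[k]$, a variable chooses an item of color $c$ under $\chi_t$.
- For each group $g$, a variable chooses a 0–1 matrix whose rows are the slots and whose columns are the customers of $g$. There are at most $2^{rk}n^r$ such matrices.

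The *profit* of a matrix $Q$ is $\sum_j\max_t\sum_cQ_{(t,c),j}$. Guess the profit $v_g$ of each group, and the number $\nu_{\ell g}$ of ones in each of its rows. The number of guesses is at most

$$(k+1+\log_2n)^{(rk+1)b}\le f(k)\,n,$$

and we try all of them. For a given guess, allow only the matrices that match it, and put $v=\sum_gv_g$. Discard the guess if $v=0$ or if some variable has no allowed value. The domains can be represented by one alphabet of size at most $2^{rk}n^r$, using surjections onto them.

Since a maximum is at least an average, $v\le\sum_{\ell,g}\nu_{\ell g}\le rv$. Let $\xi=v/(rkb)$. Between the slot $\ell$ and the group $g$, place $\lceil\nu_{\ell g}/\xi\rceil$ copies of the following constraint: row $\ell$ of the matrix indicates exactly which customers of $g$ want the item in slot $\ell$. The number of constraints is

$$K\le\frac{rv}{\xi}+rkb=\frac{(r+1)v}{\xi}=O(k^5).$$

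Run the algorithm for $\mathrm{Gap}_\eta$ with $\eta=\epsilon/(r+1)$ on each of these systems. By repetition, we can ensure that with probability at least 0.9 it errs on none of the systems that satisfy the promise. Let $\hat v$ be the largest value of $(1-\epsilon)v$ over the accepted guesses, or zero if none is accepted.

If $\mathrm{OPT}'>0$, then the right colorings and the guess describing the optimal solution give a satisfiable system. Therefore $\hat v\ge(1-\epsilon)\mathrm{OPT}'$.

Conversely, every accepted system has an assignment that violates at most $\eta K$ constraints. Its slot variables define $r$ catalogs, each consisting of $k$ distinct items. The incorrect rows of its matrices contain at most $\xi\eta K\le\epsilon v$ ones in total. Replacing these rows by zeros lowers the total profit by at most $\epsilon v$, and leaves matrices that are entrywise at most the true incidence matrices. So the catalogs have value at least $(1-\epsilon)v$, and $\hat v\le\mathrm{OPT}'$.

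By (12), the number $\hat v/((1+2\epsilon)pm')$ lies in $[(1-5\epsilon)\mathrm{OPT},\mathrm{OPT}]$ with probability at least 0.7. The total running time is $f(k)(nm)^{O(1)}$. Hence (iii) implies (ii) in Theorem 2. □
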